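\documentclass[12pt,a4paper]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\calE}{\mathcal E}
\newcommand{\calH}{\mathcal H}
\newcommand{\calO}{\mathcal O}
\newcommand{\calS}{\mathcal S}
\newcommand{\calW}{\mathcal W}
\newcommand{\calC}{\mathcal C}
\newcommand{\eins}{\mathbf 1}

\begin{document}

\title[Minimum-variance projections under long memory]{Optimal rates for minimum-variance projections of high-dimensional long-memory time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how well the $\ell_1$-bounded projection of smallest variance can be learned from $n$ observations of $d$ linear processes that share one innovation sequence and have squared coefficients of order at most $j^{-a}$, $a>1$. This is the model of Steland and von Sachs, whose inference treats the projection as given. The answer changes at the golden ratio $\varphi$. For $a\le\varphi$ the minimax excess variance is $n^{1-a}$, up to a power of $\log d$. For $\varphi<a<2$ it is $n^{1-a}d^{a^2-a-1}$ until $d$ reaches $n^{1/(a+1)}$, and then grows logarithmically in $d$. For every $a>\varphi$ we find the rate up to constants when $\log d$ is at most a small power of $n$. Minimizing the sample variance attains these rates under four moments, without conditions on sparsity, mixing or smallest eigenvalues. Consistency in unrestricted dimension is possible if and only if $a>2$. As an application, for $a>3/2$ we obtain confidence intervals for the risk of an optimized portfolio that need no independent learning sample.

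\smallskip\noindent
Keywords: Excess risk, LASSO, Linear process, Long memory, Minimax rate, Portfolio analysis.
\end{abstract}

\maketitle

\section{Introduction}

Many procedures for high-dimensional time series select a linear combination of the coordinates by minimizing its sample variance under an $\ell_1$-constraint. Examples are portfolios with bounded gross exposure and the constrained LASSO. \citet{SvS2017} studied the sample variances of $\ell_1$-bounded projections when all $d$ coordinates are filters of a single innovation sequence, with coefficients that may decay slowly enough to produce long memory. Their approximations, like the later ones of \citet{SvS2018}, concern weights that do not depend on the sample under analysis. For portfolios they therefore assume an independent learning sample. This leaves open how close the learned weights come to the optimum, and whether the second sample is needed.

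The standard answer to the first question bounds the excess variance by the largest entrywise error of the sample covariance matrix, see \citet{FZY2012}. In general this cannot give a rate faster than $n^{-1/2}$. Under sparsity assumptions, \citet{CXW2016} treat Markowitz portfolios for linear processes, including long memory, and \citet{WLT2020} treat the LASSO for mixing series. For independent data the minimax theory is that of convex aggregation, see \citet{Tsybakov2003} and \citet{Bellec2019}. Strong correlation between the regressors is known to help. For a fixed design whose Gram matrix has eigenvalues $O(j^{-a})$, and independent sub-Gaussian errors, the results of \citet{vdGL2013} give the upper bound $(\log n/n)^{a/(a+1)}$.

Long memory has mostly been studied in other settings. If the design is i.i.d.\ and independent of the errors, \citet{Yang2001} shows that the minimax rate is the slower of the rate for independent errors and the rate for estimating their mean. For regular fixed designs the variance term is a fractional power of $d/n$, see \citet{CDM2021}. \citet{DM2024} show under mixing conditions that sufficiently complex function classes retain their i.i.d.\ rates under long-range dependence. \citet{Moldavskaya2026} gives pathwise rates for parametric empirical risk minimization. None of these results determines the rate in the present model, where regressors and residual may all have long memory and are driven by the same shocks.

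The present paper gives upper and minimax lower bounds in both $n$ and $d$. Let the squared coefficients be at most $j^{-a}$, so that long memory is possible for $a\le2$. For $a<2$ and $d\le n^{1/(a+1)}$, the price of the dimension is the factor $d^{\max(a^2-a-1,\,0)}$, up to a power of $\log d$ when the exponent is zero. The transition occurs at the golden ratio $\varphi=(1+\sqrt5)/2$, strictly inside the range $3/2<a<2$ of \citet{SvS2017}. For $\varphi<a<2$ the resulting rate can exceed both $d/n$ and $n^{1-a}$ by a power of $n$, so the rule of taking the slower rate fails here. We also show that the learning sample can be dropped for minimum-variance projections whenever $a>3/2$ and $\log d$ grows at most like a small power of $n$.

Section~\ref{Sec2} describes the problem. Section~\ref{Sec3} introduces the model and three preparatory estimates. The main results are in Section~\ref{Sec4} and applications follow in Section~\ref{Sec5}. All proofs are in the appendix.

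\section{Minimum-variance projections of high-dimensional time series}\label{Sec2}

We observe centered random vectors $Y_1,\dots,Y_n$ in $\R^d$ with common covariance matrix $\Sigma$, and put $\wh\Sigma_n=n^{-1}\sum_{t=1}^nY_tY_t'$. Let $\calW\subset\R^d$ be a known nonempty closed convex set such that
\begin{equation}\label{l1}
\|w\|_1\le\rho\qquad\text{for all }w\in\calW .
\end{equation}
The leading example is the simplex $\calS=\{w\ge0:w'\eins=1\}$, with $\rho=1$. Choose any
\[
w^*\in\operatorname*{argmin}_{w\in\calW}w'\Sigma w,\qquad
\wh w\in\operatorname*{argmin}_{w\in\calW}w'\wh\Sigma_nw ,
\]
the latter measurably, and write $V^*=w^{*\prime}\Sigma w^*$. We study the \emph{excess variance} and the \emph{in-sample gain},
\[
\calE(w)=w'\Sigma w-V^*,\qquad
\calO_n=w^{*\prime}\wh\Sigma_nw^*-\wh w'\wh\Sigma_n\wh w .
\]
Both $\calE(\wh w)$ and $\calO_n$ are nonnegative. Their sum is exactly the change in the centered quadratic form caused by choosing the weights from the data:
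\begin{equation}\label{identity}
\wh w'(\wh\Sigma_n-\Sigma)\wh w=w^{*\prime}(\wh\Sigma_n-\Sigma)w^*-\calE(\wh w)-\calO_n .
\end{equation}

\section{A framework with one innovation sequence}\label{Sec3}

\subsection{Model and assumptions}

Let $\epsilon_t$, $t\in\mathbb Z$, be independent with $E\epsilon_t=0$, $E\epsilon_t^2=1$ and $E\epsilon_t^4\le\gamma$. Throughout, the coordinates of $Y_t$ are
\begin{equation}\label{model}
Y_t^{(\nu)}=\sum_{j\ge1}c_j^{(\nu)}\epsilon_{t-j},\qquad\nu=1,\dots,d,
\end{equation}
and the following condition holds for a fixed $a>1$.

\medskip\noindent
\textbf{Assumption (A$_a$).} $|c_j^{(\nu)}|^2\le j^{-a}$ for all $j\ge1$ and $1\le\nu\le d$.
\medskip

We write $\calC_a(d)$ for the set of these coefficient arrays. The coefficients, $d$ and $\calW$ may all depend on $n$. Up to a scale factor and a shift of the index, Assumption (A) of \citet{SvS2017} is the case $a=3/2+\theta$ with $0<\theta<1/2$. They also allow time-varying innovation variances, which we do not consider. Fractionally integrated noise with memory parameter $1-a/2$ is a typical coordinate when $a<2$.

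We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on $a$, on $\gamma$ and, where one occurs, on the error probability $\eta$. Further, $x\asymp y$ means $x\lesssim y\lesssim x$. Put
\[
L=\log(e+d),\qquad d_0=n^{1/(a+1)},\qquad A(x)=\sum_{1\le j\le x}j^{-a/2}.
\]

\subsection{Some preparatory estimates}

For filters $g,h\in\ell_2$, with norm $\|\cdot\|$, let $X_t(h)=\sum_{j\ge1}h_j\epsilon_{t-j}$ and
\[
\langle g,h\rangle_n=\frac1n\sum_{t=1}^nX_t(g)X_t(h),\qquad
\|h\|_n^2=\langle h,h\rangle_n,\qquad
\Delta(g,h)=\langle g,h\rangle_n-\langle g,h\rangle .
\]
The unit filter at lag $j$ is $e_j$. By $h_{\le J}$ and $h_{>J}$ we denote the restrictions of $h$ to the indicated lags. When $\rho=1$, the difference of the filters of two admissible projections lies in
\[
\calH=\Big\{\sum_{\nu=1}^dx_\nu c^{(\nu)}:\|x\|_1\le2\Big\}.
\]
As in \citet{Mendelson2015}, we combine a one-sided bound for $\|h\|_n$ with a bound for the localized cross term
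\[
Z(p,r)=\sup\{|\Delta(p,h)|:h\in\calH,\ \|h\|\le r\}.
\]

\begin{lemma}\label{L1}
For every interval $I$ of $m$ integers,
\begin{equation}\label{var}
E\Big(\sum_{t\in I}[X_t(g)X_t(h)-\langle g,h\rangle]\Big)^2
\le2\gamma m\min\{\|g\|_1^2\|h\|^2,\ \|g\|_{4/3}^2\|h\|_{4/3}^2\}.
\end{equation}
For $1\le i\le J$,
\begin{equation}\label{tail}
E\sup_{h\in\calH}\|h_{>J}\|_n^2\lesssim LJ^{1-a},\qquad
E\sup_{h\in\calH}\Delta(e_i,h_{>J})^2\lesssim L^2J^{1-a}/n .
\end{equation}
For $p\in\ell_1$ and $r>0$,
\begin{equation}\label{span}
EZ(p,r)\lesssim r\|p\|_1\sqrt{d/n}.
\end{equation}
\end{lemma}

\begin{lemma}\label{L2}
Let $0<\eta<1$ and $r_*^2=n^{1-a}L^a$. With probability at least $1-\eta$,
\[
\|h\|\lesssim\|h\|_n+r_*\qquad\text{for all }h\in\calH .
\]
If $a>2$, this also holds with $r_*^2=n^{1/a-1}$.
\end{lemma}

The next lemma is the main estimate. It says that the part of a filter at lags of order $M$ behaves like a short-memory filter of variance $M^{1-a}$ observed only $n/M$ times.

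\begin{lemma}\label{L3}
Let $M\in\{1,\dots,n\}$ and let $p$ be supported on $[M,2M)$ with $|p_j|\le M^{-a/2}$. Put
\[
T=n/M,\qquad\sigma^2=M^{2-a}/n,\qquad\ell=\log(e+dT^{-1/(a+1)}),\qquad b=\frac{8a+4}{(a-1)^2}.
\]
Then $EZ(p,\sigma\sqrt k)\lesssim\sigma^2k$ in each of the following cases:
\begin{itemize}
\item[(a)] $k=(TL^2)^{1/(a+1)}$;
\item[(b)] $k=(T\ell)^{1/(a+1)}$ and $T\ge L^b$.
\end{itemize}
\end{lemma}

Apart from logarithms, the lags of order $M$ thus contribute
\begin{equation}\label{kappa}
\sigma^2T^{1/(a+1)}=n^{-a/(a+1)}M^{-\kappa}=n^{1-a}T^{\kappa},\qquad\kappa=\frac{a^2-a-1}{a+1}.
\end{equation}
Short lags dominate if $a>\varphi$, and lags of order $n$ dominate if $a<\varphi$. For $M<n/d^{a+1}$ the bound \eqref{span} is the better one, and this cut-off produces the power $d^{a^2-a-1}$.

\section{Rates and asymptotics}\label{Sec4}

Define $\lambda=\min\{a-1,a/(a+1)\}$ and
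\begin{equation}\label{psi}
\psi(n,d)=\begin{cases}
n^{1-a},&1<a\le\varphi,\\
n^{1-a}d^{\,a^2-a-1},&\varphi<a<2,\ d\le d_0,\\
(d/n)\log^2(en/d^3),&a=2,\ d\le d_0,\\
d/n,&a>2,\ d\le d_0,\\
n^{-a/(a+1)}\{\log(e+d/d_0)\}^{1/(a+1)},&a>\varphi,\ d>d_0 .
\end{cases}
\end{equation}
The three middle cases share the form
\begin{equation}\label{psi2}
\psi(n,d)\asymp A(n/d^{a+1})^2\,d/n,\qquad a>\varphi,\ d\le d_0 .
\end{equation}

\begin{theorem}\label{T1}
Assume \eqref{l1}, \eqref{model} and (A$_a$). There is $\delta=\delta(a)>0$, and for each $\eta\in(0,1)$ there is $C=C(a,\gamma,\eta)$, such that
\[
P\big(\calE(\wh w)+\calO_n>C\rho^2r^2\big)\le\eta
\]
for each of the following choices:
\begin{itemize}
\item[(i)] $r^2=L^{\max(a,3)}n^{-\lambda}$, for all $n$ and $d$;
\item[(ii)] $r^2=\psi(n,d)$, if $a>\varphi$ and $\log d\le n^\delta$;
\item[(iii)] $r^2=n^{1/a-1}$, for all $n$ and $d$, if $a>2$.
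\end{itemize}
\end{theorem}

The estimator $\wh w$ uses neither $a$ nor the fact that there is only one innovation sequence. One might expect to gain from that fact, because the spectral density matrix has rank at most one and some features of the model can be read off without error. For example, the relation $Y_t^{(2)}=\beta Y_t^{(1)}$ reveals $\beta$ at once. The next theorem limits any such gain in the worst case. Its proof compares models that differ by one filter applied to all coordinates. Infima are taken over all $\calW$-valued functions $\wt w$ of the sample.

\begin{theorem}\label{T2}
Let the innovations be standard normal and let $\calS\subset\calW\subset\{w:w'\eins=1\}$. There is $c=c(a)>0$ such that, for $n\ge2^{a+1}$, $d\ge2$ and $\log d\le n^{\min\{1/a,(a-1)/2\}}$,
\begin{equation}\label{lower}
\inf_{\wt w}\sup_{\calC_a(d)}P\big(\calE(\wt w)\ge c\,\psi(n,d)\big)\ge1/8 .
\end{equation}
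\end{theorem}

Hence, for fixed $\rho$ and $\log d$ at most a small power of $n$, the minimax rate is $\psi(n,d)$ up to constants if $a>\varphi$. If $a\le\varphi$ it lies between $n^{1-a}$ and $n^{1-a}L^3$. In that case we have not determined the exact dependence on $\log d$. Some dependence on $d$ is unavoidable, as the following result shows.

\begin{theorem}\label{T3}
Let the innovations be standard normal and $\calW=\calS$.
\begin{itemize}
\item[(i)] If $a>2$, $n\ge2^{a+1}$ and $\log d\ge n^{1/a}$, then \eqref{lower} holds with $n^{1/a-1}$ in place of $\psi(n,d)$.
\item[(ii)] If $a\le2$, then for every $n$ and all sufficiently large $d$,
\[
\inf_{\wt w}\sup_{\calC_a(d)}P\big(\calE(\wt w)\ge1/8\big)\ge1/2 .
\]
\end{itemize}
\end{theorem}

Thus the minimax rate over all dimensions is $n^{1/a-1}$ for $a>2$, and no method is consistent uniformly in the dimension for $a\le2$.

We turn to inference. The exponent $\lambda$ exceeds $1/2$ exactly when $a>3/2$. For a filter $h$ put $R_h(u)=\sum_jh_jh_{j+u}$ and
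\[
\alpha^2(h)=(E\epsilon_0^4-1)R_h(0)^2+4\sum_{u\ge1}R_h(u)^2 .
\]
Let $c^*=\sum_\nu w^*_\nu c^{(\nu)}$ and $\alpha_n=\alpha(c^*)$. For i.i.d.\ innovations, $\alpha_n^2$ is the long-run variance of $(w^{*\prime}Y_t)^2$. Fix $Q\ge1$ and take $Q$ consecutive stretches of the sample, each of length $\lfloor n/Q\rfloor$. Let $\wh V_i$ be the minimum over $\calW$ of the sample variance computed from the $i$th stretch.

\begin{theorem}\label{T4}
Assume \eqref{l1} with fixed $\rho$, and \eqref{model} and (A$_a$) with $a>3/2$ and i.i.d.\ innovations of a fixed law. If $a\le2$, assume $\log d=o(n^{(\lambda-1/2)/3})$. Suppose $\liminf\alpha_n>0$. Then, as $n\to\infty$, we have $\calE(\wh w)=o_P(n^{-1/2})$,
\[
\alpha_n^{-1}\sqrt n\,\wh w'(\wh\Sigma_n-\Sigma)\wh w\Rightarrow\mathcal N(0,1),
\qquad
\alpha_n^{-1}\sqrt{n/Q}\,(\wh V_i-V^*)_{i=1}^Q\Rightarrow\mathcal N(0,I_Q).
\]
\end{theorem}

By Theorem~\ref{T2}, if $a\le3/2$ then no method has excess variance $o_P(n^{-1/2})$ uniformly over the model, even for $d=2$.

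\section{Applications}\label{Sec5}

\subsection{Portfolio selection}

For centered asset returns, the set $\calW=\{w:w'\eins=1,\|w\|_1\le\rho\}$, $\rho\ge1$, gives the portfolios with bounded gross exposure of \citet{FZY2012}. Theorems~\ref{T1} and~\ref{T2} both apply. For example, let $a=1.8$, which corresponds to the memory parameter $0.1$. The minimax excess risk is of order $d^{0.44}n^{-0.8}$ for $d\le n^{5/14}$, and of order $n^{-9/14}(\log n)^{5/14}$ for $d=n$. No shrinkage or other modification of $\wh\Sigma_n$ improves these rates. For memory parameters of at least $1-\varphi/2\approx0.191$, allocating among $d$ assets is no harder in the worst case than allocating between two, up to a factor $L^3$.

\subsection{The LASSO}

Let a response $Y_t^{(0)}$ and $d$ regressors jointly satisfy \eqref{model} and (A$_a$). The choice $\calW=\{(1,-\beta')':\|\beta\|_1\le1\}$ gives the constrained LASSO, and $\calE$ is its excess prediction error over the best coefficient vector in the ball. Theorem~\ref{T1} applies without assuming a correctly specified regression. The lower bound \eqref{lower} also holds for this problem, as noted at the end of its proof.

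\subsection{Inference without a learning sample}

Let $Q\ge2$, and let $\overline V$ and $s_V^2$ be the mean and the unbiased sample variance of $\wh V_1,\dots,\wh V_Q$. By Theorem~\ref{T4} and the continuous mapping theorem,
\[
\sqrt Q\,(\overline V-\wh w'\Sigma\wh w)/s_V\Rightarrow t_{Q-1},
\]
and the same holds with $V^*$ in place of $\wh w'\Sigma\wh w$. This is the subsample $t$-statistic of \citet{IM2010}. It gives a confidence interval for the true risk of the portfolio optimized on the same data. No estimator of $\alpha_n$ is needed, and long memory is allowed.

\appendix
\section*{Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use two known inequalities. For martingale differences $\xi_i$ in $\R^d$,
\begin{equation}\label{nem}
E\Big\|\sum_i\xi_i\Big\|_\infty^2\le2eL\sum_iE\|\xi_i\|_\infty^2 .
\end{equation}
This is Nemirovski's inequality. With $q=2L$ and $f=\|\cdot\|_q^2$, it follows by iterating $f(x+y)\le f(x)+\nabla f(x)'y+(q-1)f(y)$, see \citet{DGVW2010}.

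Next, let $\mathcal K$ be the convex hull of $N\ge2$ points of norm at most $D$ in a Euclidean space, and let $G$ be a standard normal vector in that space. By \citet[Proposition~1]{Bellec2019}, which refines Maurey's argument,
\begin{equation}\label{width}
E\sup_{x\in\mathcal K,\,\|x\|\le r}\langle G,x\rangle\lesssim D\sqrt{\log(e+Nr^2/D^2)} .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{L1}]
The sum in \eqref{var} is the centered quadratic form in the innovations with kernel $K_{su}=\sum_{t\in I}g_{t-s}h_{t-u}$, where filters vanish at lags below $1$. Its variance is
\[
\sum_s(E\epsilon_s^4-1)K_{ss}^2+\sum_{s<u}(K_{su}+K_{us})^2\le2\gamma\sum_{s,u}K_{su}^2 .
\]
Moreover,
\[
\sum_{s,u}K_{su}^2=\sum_{t,t'\in I}R_g(t-t')R_h(t-t')\le m\sum_{v\in\mathbb Z}R_{|g|}(v)R_{|h|}(v)=m\big\||g|*|h|\big\|^2 .
\]
Young's convolution inequality gives \eqref{var}.

By \eqref{nem} and (A$_a$), $E\max_\nu X_t(c^{(\nu)}_{>J})^2\lesssim LJ^{1-a}$. This gives the first bound in \eqref{tail}. For $i\le J$, the vectors $(\epsilon_{t-i}X_t(c^{(\nu)}_{>J}))_{\nu\le d}$ are martingale differences in $t$. A second use of \eqref{nem} gives the second bound.

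Finally, let $f_1,\dots,f_{d'}$, $d'\le d$, be an orthonormal basis of the span of $\calH$. Then $Z(p,r)^2\le r^2\sum_i\Delta(p,f_i)^2$, and \eqref{span} follows from \eqref{var}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L2}]
We apply the matrix Laplace transform method of \citet{AW2002} to separated blocks of observations. For independent vectors, \citet{Oliveira2016} showed that four moments suffice for lower tail bounds of this kind.

Let $m\in\{1,\dots,n\}$ and $\mathcal V=\operatorname{span}\{c^{(\nu)}_{\le m}:\nu\le d\}$, so that $\dim\mathcal V\le\min(d,n)$. The set $\{1,\dots,n\}$ contains $B=\lfloor(n+m)/(2m)\rfloor\ge n/(3m)$ intervals $I_i$ of length $m$ separated by gaps of length $m$. Define positive semidefinite operators $\Gamma_i$ on $\mathcal V$ by
\[
\langle h,\Gamma_ih\rangle=m^{-1}\sum_{t\in I_i}X_t(h)^2 .
\]
They are independent and $E\Gamma_i=I$. The vector $\Gamma_ih$ is the projection onto $\mathcal V$ of the vector with coordinates $m^{-1}\sum_{t\in I_i}X_t(h)\epsilon_{t-j}$, $j\le m$. By \eqref{var}, the $j$th coordinate has mean $h_j$ and variance at most $2\gamma\|h\|^2/m$. Hence $E\Gamma_i^2\preceq3\gamma I$.

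Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $Ee^{-\vartheta\Gamma_i}\preceq e^{-\vartheta+3\gamma\vartheta^2/2}I$ for $\vartheta>0$. Take $\vartheta=1/(6\gamma)$. Markov's inequality and repeated use of the Golden--Thompson inequality give
\[
P\Big(\lambda_{\min}\Big(\sum_i\Gamma_i\Big)\le\frac B2\Big)
\le e^{\vartheta B/2}E\operatorname{tr}e^{-\vartheta\sum_i\Gamma_i}
\le\min(d,n)\,e^{-n/(72\gamma m)} .
\]
Outside this event, $\|h\|^2\le6\|h\|_n^2$ on $\mathcal V$, and therefore
\begin{equation}\label{iso}
\|h\|\le\sqrt6\,\|h\|_n+\sqrt6\,\|h_{>m}\|_n+\|h_{>m}\|,\qquad h\in\calH .
\end{equation}
Take $m=\lfloor cn/L\rfloor$, with $c=c(\gamma,\eta)\le1$ so small that the exceptional probability is at most $\eta/2$. If $m=0$, then $r_*\gtrsim1$ and the claim is trivial because $\calH$ is bounded. Otherwise $Lm^{1-a}\lesssim r_*^2$, and the claim follows from \eqref{iso}, \eqref{tail} and Markov's inequality.

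For $a>2$ take $m=\lfloor cn/\log(e+n)\rfloor$ instead; again the case $m=0$ is trivial. Expand $\|h_{>m}\|_n^2=\|h_{>m}\|^2+\sum_{i,j>m}h_ih_j\Delta(e_i,e_j)$. Since $E|\Delta(e_i,e_j)|\lesssim n^{-1/2}$,
\[
E\sup_{h\in\calH}\|h_{>m}\|_n^2\lesssim m^{1-a}+m^{2-a}n^{-1/2}\lesssim n^{1/a-1}.
\]
The last step uses $a-3/2>1-1/a$ for $a>2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L3}]
Put $r=\sigma\sqrt k$ and $\xi_j=\Delta(p,e_j)$. We have $k\ge1$, $1\le\ell\le L$ and
\[
\|p\|_1^2\le n\sigma^2,\qquad\|p\|^2\le n\sigma^2/M,\qquad M^{1-a}=\sigma^2T .
\]
Suprema below are over $h\in\calH$ with $\|h\|\le r$. By \eqref{var}, $E\xi_j^2\lesssim\sigma^2/M$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{zone1}
E\sup|\Delta(p,h_{\le2kM})|\le r\Big(\sum_{j\le2kM}E\xi_j^2\Big)^{1/2}\lesssim\sigma^2k .
\end{equation}
For $K\ge1$, expand $p$ in unit filters and use \eqref{tail} to get
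\begin{equation}\label{zone3}
E\sup|\Delta(p,h_{>2KM})|\lesssim\|p\|_1L(KM)^{(1-a)/2}n^{-1/2}\le\sigma^2L\sqrt T\,K^{(1-a)/2}.
\end{equation}
In case (a), the choice $K=k$ completes the proof.

In case (b), take $K=kL^{2/(a-1)}$. Since $T\le k^{a+1}$, the right side of \eqref{zone3} is at most $\sigma^2k$. The condition $T\ge L^b$ implies
\begin{equation}\label{K3}
K^3/k=k^2L^{6/(a-1)}\le(TL)^{2/(a+1)}L^{6/(a-1)}\le T .
\end{equation}
It remains to treat the lags in $\mathcal J=(2kM,2KM]\cap\mathbb Z$. On $\R^{\mathcal J}$ define the seminorm $\Phi(x)=\sup|\sum_{j\in\mathcal J}x_jh_j|$. We must show $E\Phi(\xi)\lesssim\sigma^2k$.

\emph{Blocking.} Put $m=\lfloor2KM\rfloor$. By \eqref{K3}, $K\le T$ and so $m\le2n$. Split $\{1,\dots,n\}$ into at most $3n/m$ consecutive intervals $I_i$ of length $m$, the last possibly shorter. Then $\xi=\sum_i\zeta_i$ on $\mathcal J$, where
\[
\zeta_{ij}=n^{-1}\sum_{t\in I_i}X_t(p)\epsilon_{t-j},\qquad j\in\mathcal J .
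\]
The vectors $\zeta_i$ are centered. Those with odd index are independent, as are those with even index. It suffices to treat one parity, and from now on sums over $i$ run over that parity.

Since $\mathcal J$ does not meet the support of $p$, each $\zeta_{ij}$ has the form $\sum_s\epsilon_s\sum_{u<s}\beta_{su}\epsilon_u$, with no squared terms. Applying Burkholder's inequality to the outer and then the inner sum gives
\[
(E\zeta_{ij}^4)^{1/2}\lesssim\sum_{u<s}\beta_{su}^2=E\zeta_{ij}^2\lesssim\frac{m\sigma^2}{nM},
\]
where the last step is \eqref{var}. By Minkowski's inequality and \eqref{K3},
\[
\sum_iE\|\zeta_i\|^4\lesssim\frac nm\Big(\frac{Km\sigma^2}{n}\Big)^2\lesssim\frac{\sigma^4K^3}{T}\le\sigma^4k .
\]

\emph{Gaussian comparison.} Let $S=\sum_i\zeta_i\zeta_i'$ and $F=S-ES$. By \eqref{var}, $ES\preceq2\gamma\sigma^2I$. By independence, the Frobenius norm satisfies $E\|F\|_F^2\le\sum_iE\|\zeta_i\|^4\lesssim\sigma^4k$. Applying $x\le\sigma^2+x^2/\sigma^2$ to the eigenvalues of $F$ yields
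\begin{equation}\label{dom}
S\preceq3\gamma\sigma^2I+\sigma^{-2}F^2 .
\end{equation}
Gaussian symmetrization gives $E\Phi(\sum_i\zeta_i)\le\sqrt{2\pi}\,E\Phi(\sum_iN_i\zeta_i)$, where the $N_i$ are standard normal and independent of each other and of the innovations. Given the innovations, $\sum_iN_i\zeta_i$ is $\mathcal N(0,S)$. By Jensen's inequality, the mean of a seminorm of a centered normal vector increases with its covariance matrix. Since $\Phi(x)\le r\|x\|$, it follows from \eqref{dom} that, for a standard normal vector $G$,
\[
E\Phi\Big(\sum_i\zeta_i\Big)\lesssim\sigma E\Phi(G)+r\sigma^{-1}E\|F\|_F\lesssim\sigma E\Phi(G)+\sigma^2k .
\]
The restriction of $\calH$ to $\mathcal J$ is the convex hull of $2d$ points of norm at most $D$, where
\[
D\asymp(kM)^{(1-a)/2}=\sigma\sqrt T\,k^{(1-a)/2}.
\]
Here $r^2/D^2\asymp k^a/T\le\ell\,T^{-1/(a+1)}$. So \eqref{width} gives $\sigma E\Phi(G)\lesssim\sigma D\sqrt\ell\asymp\sigma^2k$.
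\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
By scaling we may take $\rho=1$. Then $c^*=\sum_\nu w_\nu^*c^{(\nu)}$ satisfies $|c_j^*|\le j^{-a/2}$.

\emph{Step 1: localization.} Since $\calH$ is convex and contains $0$, the ratio $Z(p,r)/r$ is nonincreasing in $r$. Consequently, if $EZ(p_i,r_i)\le Cr_i^2$ for finitely many $p_i$, then
\begin{equation}\label{add}
EZ\Big(\sum_ip_i,r\Big)\le\sum_i\frac r{r_i}Cr_i^2\le Cr^2\qquad\text{for all }r\ge\sum_ir_i .
\end{equation}
Suppose that $c^*=p+q$, where
\begin{equation}\label{suff}
EZ(p,r)\lesssim r^2,\qquad\|q\|\lesssim r,\qquad r_*\lesssim r,
\end{equation}
with $r_*$ as in Lemma~\ref{L2}. We claim that the conclusion of the theorem then holds for this $r$.

Put $h=\sum_\nu(\wh w_\nu-w^*_\nu)c^{(\nu)}\in\calH$. Convexity of $\calW$ and optimality of $w^*$ give $\langle c^*,h\rangle\ge0$. Expanding the squares,
\[
\calE(\wh w)=\|h\|^2+2\langle c^*,h\rangle,\qquad
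\calO_n+2\langle c^*,h\rangle+\|h\|_n^2=-2\Delta(c^*,h).
\]
Note that $E\|q\|_n^2=\|q\|^2$. By Markov's inequality and Lemma~\ref{L2}, with probability at least $1-\eta$ we have $Z(p,r)\lesssim r^2$, $\|q\|_n\lesssim r$ and $\|h\|\lesssim\|h\|_n+r$. On this event,
\[
|\Delta(c^*,h)|\le Z(p,r)(1+\|h\|/r)+\|q\|_n\|h\|_n+\|q\|\|h\|\lesssim r(r+\|h\|_n).
\]
Hence $\|h\|_n\lesssim r$. It follows that $\calO_n$, $\langle c^*,h\rangle$ and $\|h\|^2$ are all $\lesssim r^2$, which proves the claim.

\emph{Step 2: part (iii).} Take $p=c^*$, $q=0$, $J=n^{1/a}$ and $r^2=J/n$. Since $E\Delta(c^*,e_j)^2\lesssim1/n$,
\[
EZ(c^*,r)\lesssim r\sqrt{J/n}+n^{-1/2}\sum_{j>J}j^{-a/2}\lesssim r^2 .
\]
So \eqref{suff} holds with the second choice of $r_*$.

\emph{Step 3: part (i).} Let $M$ run over the powers of two in $[1,n]$, and let $p_M$ be the restriction of $c^*$ to $[M,2M)$. Take $p=\sum_Mp_M$ and $r_*^2=n^{1-a}L^a$. Then $\|q\|^2\lesssim n^{1-a}\le r_*^2$. By Lemma~\ref{L3}(a) and \eqref{kappa}, we may use $p_M$ in \eqref{add} with the radius
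\begin{equation}\label{ra}
r_M^2=L\,n^{-a/(a+1)}M^{-\kappa}=L\,n^{1-a}(n/M)^\kappa .
\end{equation}
If $a>\varphi$, then $\kappa>0$ and $(\sum_Mr_M)^2\lesssim Ln^{-a/(a+1)}$. This proves (i) in that case.

For the remaining cases, let $M_0$ be the largest power of two not exceeding $\max(1,n/d^{a+1})$. The sum $\sum_{M<M_0}p_M$ vanishes if $d>d_0$. If $d\le d_0$, then by \eqref{span} we may use it as a single term in \eqref{add}, with the radius
\begin{equation}\label{r0}
r_0^2=A(n/d^{a+1})^2\,d/n .
\end{equation}
Now let $a\le\varphi$. Then $r_0^2\lesssim n^{1-a}d^{a^2-a-1}\le n^{1-a}$. Since $n/M_0\le2d^{a+1}$, there are $O(L)$ values $M\ge M_0$, each with $r_M^2\le Ln^{1-a}$. So \eqref{suff} holds with $r^2\asymp L^3n^{1-a}$.

\emph{Step 4: part (ii).} Now $\kappa>0$. If $d\le d_0$, then \eqref{psi2} and $A(x)\gtrsim x^{1-a/2}$ give
\begin{equation}\label{psilow}
r_0^2\asymp\psi(n,d)\gtrsim n^{1-a}d^{a^2-a-1}\asymp n^{-a/(a+1)}M_0^{-\kappa}.
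\end{equation}
For $M_0\le M\le n/L^b$, Lemma~\ref{L3}(b) provides the radius
\[
\bar r_M^2=n^{-a/(a+1)}M^{-\kappa}\ell_M^{1/(a+1)},\qquad\ell_M=\log(e+M^{1/(a+1)}d/d_0).
\]
Since $\ell_M\le\ell_{M_0}\{1+\log(M/M_0)\}$, summation over these $M$ gives
\[
\Big(\sum\bar r_M\Big)^2\lesssim n^{-a/(a+1)}M_0^{-\kappa}\ell_{M_0}^{1/(a+1)}\lesssim\psi(n,d).
\]
The last step uses $M_0=1$ if $d>d_0$, and $\ell_{M_0}\le2$ together with \eqref{psilow} if $d\le d_0$.

For $M>n/L^b$ we use \eqref{ra}, which gives $(\sum r_M)^2\lesssim n^{1-a}L^{1+b\kappa}$. Thus \eqref{suff} holds with
\[
r^2\asymp\psi(n,d)+n^{1-a}L^{b'},\qquad b'=\max(a,1+b\kappa).
\]
If $d\le d_0$, the second term is $\lesssim\psi(n,d)$ by \eqref{psilow}. If $d>d_0$, then $\psi(n,d)\ge n^{1-a+\kappa}$, and the same holds when $\log d\le n^\delta$ with $\delta=\kappa/b'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Let $M,l\ge1$ be integers, let $s\in\{1,2,4,\dots\}$, and put $k=sl$ and $A=A(M)$. Suppose that
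\begin{equation}\label{cond}
s2^l\le d,\qquad k^{a+1}M^{a-1}A^2\le C_1nl,\qquad k^2M\le C_1n,
\end{equation}
with $C_1=C_1(a)$. We first prove \eqref{lower} with $A^2k/n$ in place of $\psi(n,d)$, and then choose the parameters.

\emph{Step 1: a cube in a convex hull of $d$ points.} Put $\tau=\varepsilon\sqrt{M/n}$, where $\varepsilon=\varepsilon(a)>0$ will be small. By \eqref{cond} we may assume $k\tau\le1/4$. Let $y_1,\dots,y_s$ be the rows of a Hadamard matrix of order $s$. The vectors $f_{mi}=s^{-1/2}y_m\otimes e_i$, for $m\le s$ and $i\le l$, form an orthonormal basis of $\R^k$. Let $x^{(1)},\dots,x^{(d)}$ list, with repetitions if necessary, the $s2^l$ vectors
\[
\tau s\sum_{i=1}^l\pm f_{mi},\qquad m=1,\dots,s .
\]
Their entries are $\pm\tau\sqrt s$. Write $x(w)=\sum_\nu w_\nu x^{(\nu)}$. For $\omega\in\{-1,1\}^{s\times l}$ put $x_\omega=\tau\sum_{m,i}\omega_{mi}f_{mi}$. This is an average of $s$ of the $x^{(\nu)}$, so $x_\omega=x(w_\omega)$ for some $w_\omega\in\calS$. Also
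\[
\|x_\omega\|_\infty\le\tau\sqrt s,\qquad\|x_\omega\|^2=k\tau^2,\qquad\|x_\omega\|_1\le k\tau\le1/4 .
\]

\emph{Step 2: the models.} Identify filters with polynomials and define
\[
p(z)=\sum_{j=1}^Mj^{-a/2}z^j,\qquad
\chi(z)=\frac1M\sum_{j=0}^{M-1}z^j,\qquad
u_x(z)=\sum_{i=1}^kx_iz^{3M(k+i-1)} .
\]
Put $g_\omega=1+\chi u_{x_\omega}$ and $c_\omega^{(\nu)}=p\,(1-\chi u_{x^{(\nu)}})\,g_\omega$. If $w'\eins=1$, the filter of $w'Y_t$ is
\begin{equation}\label{filter}
p\,(1-\chi u_{x(w)})\,g_\omega=p+p\chi\,u_{x_\omega-x(w)}-p\chi^2\,u_{x(w)}u_{x_\omega}.
\end{equation}
The polynomials $p\chi$ and $p\chi^2$ are supported on $[1,3M)$, so their shifts by multiples of $3M$ do not overlap. Their coefficients lie in $[0,A/M]$. The three terms in \eqref{filter} are supported on the disjoint sets $[1,M]$, $(3Mk,6Mk)$ and $(6Mk,12Mk)$.

Hence the coefficients of $c_\omega^{(\nu)}$ beyond lag $M$ are at most $2\tau\sqrt sA/M$ in modulus. By \eqref{cond}, the square of this bound is at most $4\varepsilon^2C_1(Mk)^{-a}$, which is at most $(12Mk)^{-a}$ for small $\varepsilon$. So every model belongs to $\calC_a(d)$.

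The same support properties show that, under model $\omega$,
\[
w'\Sigma w=\|p\|^2+\|p\chi\|^2\|x_\omega-x(w)\|^2+\|p\chi^2\|^2\|x(w)*x_\omega\|^2 .
\]
We have $\|p\chi^2\|\le\|p\chi\|$ and $\|x_\omega*x_\omega\|^2\le k\tau^2/16$. Also $\|p\chi\|^2\ge A^2/(2M)$, because $p\chi$ has fewer than $2M$ nonzero coefficients and they sum to $A$. Comparison with $w_\omega$ gives
\begin{equation}\label{sep}
\calE(w)\ge\|p\chi\|^2\big(\|x_\omega-x(w)\|^2-k\tau^2/16\big).
\end{equation}

\emph{Step 3: Assouad's method.} Let $U_t=\sum_{j\ge0}g_{\omega,j}\epsilon_{t-j}$. The filters $p(1-\chi u_{x^{(\nu)}})$ do not depend on $\omega$. So the sample is a fixed function of $N=n+6Mk\lesssim n$ consecutive values of $U_t$.

On the unit circle $|g_\omega-1|\le1/4$. Hence the Toeplitz covariance matrix $\Gamma_\omega$ of these values has its spectrum in $[1/2,2]$. Let $\omega$ and $\omega'$ differ in one entry. The Kullback--Leibler divergence of the two normal laws is $\frac12\sum_i(\mu_i-1-\log\mu_i)$, where $\mu_i\ge1/4$ are the eigenvalues of $\Gamma_{\omega'}^{-1/2}\Gamma_\omega\Gamma_{\omega'}^{-1/2}$. It is therefore at most a constant times
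\[
\|\Gamma_\omega-\Gamma_{\omega'}\|_F^2
\le\frac N{2\pi}\int_0^{2\pi}\big(|g_\omega(e^{it})|^2-|g_{\omega'}(e^{it})|^2\big)^2dt
\lesssim N\|g_\omega-g_{\omega'}\|^2=\frac{4N\tau^2}M\lesssim\varepsilon^2 .
\]
By Pinsker's inequality, the total variation distance is at most $1/2$ for small $\varepsilon$.

Given $\wt w$, estimate $\omega_{mi}$ by the sign of $\langle x(\wt w),f_{mi}\rangle$, and let $H$ be the number of errors. Under the uniform prior on $\omega$, each sign is wrong with probability at least $1/4$. Thus $EH\ge k/4$, and $H\le k$ gives $P(H\ge k/8)\ge1/8$. Since $\|x_\omega-x(\wt w)\|^2\ge\tau^2H$, it follows from \eqref{sep} that for some $\omega$
\[
P\Big(\calE(\wt w)\ge\frac{\varepsilon^2A^2k}{32n}\Big)\ge\frac18 .
\]

\emph{Step 4: the parameters.} If $a\le\varphi$, take $s=l=1$ and $M=n$. Then $A^2\asymp n^{2-a}$, so \eqref{cond} holds and $A^2k/n\asymp n^{1-a}$.

If $a>\varphi$ and $d\le d_0$, take $l=1$ and let $s$ be the largest power of two not exceeding $d/2$. Put $v=n/d^{a+1}\ge1$. Take $M=\lfloor v\rfloor$ if $a<2$, $M=\lfloor\sqrt v\rfloor$ if $a=2$, and $M=1$ if $a>2$. In each case $M\le v$, $M^{a-1}A(M)^2\lesssim v$ and $A(M)\asymp A(v)$. So \eqref{cond} holds, and $A^2k/n\asymp\psi(n,d)$ by \eqref{psi2}.

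If $a>\varphi$ and $d>d_0$, take $M=1$ and
\begin{equation}\label{choice}
l=\big\lfloor\min\{1+\log_2(d/d_0),\ n^{1/a}\}\big\rfloor .
\end{equation}
Let $s$ be the largest power of two not exceeding $\max\{1,\frac12(n/l^a)^{1/(a+1)}\}$. Since $d_0\ge2$, we have $s\le d_0/2$ and $s2^l\le d$. Since $l^a\le n$, we have $k\asymp(nl)^{1/(a+1)}$. So \eqref{cond} holds provided $l\lesssim n^{(a-1)/2}$. The assumption on $d$ ensures this and also gives $l\asymp\log(e+d/d_0)$. Hence $k/n\asymp\psi(n,d)$.

For the LASSO, take the response filter $pg_\omega$ and the regressor filters $p\chi u_{x^{(\nu)}}g_\omega$. They satisfy (A$_a$) by the bounds in Step~2. The residual filter for the coefficient vector $\beta$ is \eqref{filter} with $w=\beta$, and the rest of the proof is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
(i) We have $\log d_0\le\log(n^{1/a})\le n^{1/a}/e$. So $d>d_0$, and \eqref{choice} gives $l\asymp n^{1/a}\le n^{(a-1)/2}$. The last case of the preceding proof applies, with $k/n\asymp n^{1/a-1}$.

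(ii) We hide one coordinate of small variance among many others. Choose an integer $J\ge1$ with $\sum_{j>J}j^{-a}\le1/8$. Put $j_i=J+in$ and $v_j=(\epsilon_{t-j})_{t=1}^n$. The vectors $v_{j_1},v_{j_2},\dots$ are independent and standard normal in $\R^n$. Consider the convex sets
\[
\mathcal Z_N=\Big\{\sum_{i=1}^N\theta_ij_i^{-a/2}v_{j_i}:\theta\in[-1,1]^N\Big\}.
\]
Almost surely, $N^{-1}\sum_{i\le N}|\langle v_{j_i},x\rangle|\to\sqrt{2/\pi}$ uniformly over unit vectors $x$. The weights $j_i^{-a/2}$ decrease, and their sum diverges because $a\le2$. By summation by parts, the support function $\sum_{i\le N}j_i^{-a/2}|\langle v_{j_i},x\rangle|$ of $\mathcal Z_N$ tends to infinity uniformly in $x$. We may therefore fix $N\ge n$ such that the event
\[
\Omega_0=\{\mathcal Z_n\subset v_1+\operatorname{int}\mathcal Z_N\}
\]
has probability at least $7/8$.

Define a prior on $\calC_a(d)$, independent of the innovations, as follows. Choose $\nu^*$ uniformly from $\{1,\dots,d\}$ and let the $\theta_{\nu i}$ be independent and uniform on $[-1,1]$. Put
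\[
c^{(\nu^*)}=\sum_{i=1}^n\theta_{\nu^*i}\,j_i^{-a/2}e_{j_i},\qquad
c^{(\nu)}=e_1+\sum_{i=1}^N\theta_{\nu i}\,j_i^{-a/2}e_{j_i}\quad(\nu\ne\nu^*).
\]
Then $V^*\le1/8$, while $w'\Sigma w\ge(1-w_{\nu^*})^2$ on $\calS$. So $\calE(w)\ge1/8$ whenever $w_{\nu^*}\le1/2$.

Given the innovations and $\nu^*$, the $d$ observed paths $y_\nu\in\R^n$ are independent. The path $y_{\nu^*}$ has a law $\mu_1$, and the others have a common law $\mu_0$. Almost surely $v_{j_1},\dots,v_{j_n}$ span $\R^n$. In that case $\mu_1$ is uniform on $\mathcal Z_n$, and $\mu_0$ has a density that is positive on $v_1+\operatorname{int}\mathcal Z_N$. So on $\Omega_0$ the derivative $\Lambda=d\mu_1/d\mu_0$ exists, and for every estimator
\[
E(\wt w_{\nu^*}\mid\epsilon)=\frac1d\int\sum_\nu\wt w_\nu(y)\Lambda(y_\nu)\,d\mu_0^{\otimes d}
\le\frac1{\sqrt d}+\int_{\{\Lambda>\sqrt d\}}\Lambda\,d\mu_0 .
\]
The right side does not depend on $\wt w$, is at most $2$, and tends to zero as $d\to\infty$. By dominated convergence, $E\wt w_{\nu^*}\le1/4$ for all estimators once $d$ is large. Markov's inequality gives $P(\wt w_{\nu^*}\le1/2)\ge1/2$ under the prior, and the assertion follows.
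\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
By Theorem~\ref{T1}(i) if $a\le2$, and by Theorem~\ref{T1}(iii) if $a>2$, we have $\calE(\wh w)+\calO_n=o_P(n^{-1/2})$. The same holds on each stretch. In view of \eqref{identity}, it suffices to prove, for every fixed $Q\ge1$, that
\begin{equation}\label{clt}
\alpha_n^{-1}\sqrt{n/Q}\,\big(\Delta_i(c^*,c^*)\big)_{i=1}^Q\Rightarrow\mathcal N(0,I_Q),
\end{equation}
where $\Delta_i$ denotes $\Delta$ computed from the $i$th stretch.

Every subsequence has a further subsequence along which $c^*$ converges coordinatewise to some filter $h$. Since $|c_j^*|\le\rho j^{-a/2}$ and $a>3/2$, the convergence also holds in $\ell_{4/3}$. By Young's inequality, $\alpha(\cdot)$ is continuous on $\ell_{4/3}$. Hence $\alpha_n\to\alpha(h)>0$ along this subsequence, and $\alpha(h_{\le m})\to\alpha(h)$ as $m\to\infty$. By bilinearity and \eqref{var},
\[
nE\big[\Delta_i(c^*,c^*)-\Delta_i(h_{\le m},h_{\le m})\big]^2\le C\|c^*-h_{\le m}\|_{4/3}^2 ,
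\]
with $C$ independent of $n$ and $m$. The right side tends to zero if first $n\to\infty$ and then $m\to\infty$.

For fixed $m$, the sequence $X_t(h_{\le m})^2$ is stationary and $m$-dependent, with finite variance and long-run variance $\alpha^2(h_{\le m})$. Its sums over the $Q$ stretches become independent after deleting $m$ terms from each. The central limit theorem for $m$-dependent sequences therefore gives
\[
\sqrt{n/Q}\,\big(\Delta_i(h_{\le m},h_{\le m})\big)_{i=1}^Q\Rightarrow\mathcal N\big(0,\alpha^2(h_{\le m})I_Q\big).
\]
Letting $m\to\infty$ proves \eqref{clt} along the subsequence, and hence along the whole sequence.
\end{proof}

\end{document}
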